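# Sparse disjointed recovery: sharp measurement counts and a benefit of simultaneous structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many noninflating linear measurements are needed to recover all sparse disjointed vectors with a prescribed noise amplification. First, we build matrices with clustered columns that, for well-separated vectors and large amplification, attain the volume bound with its exact leading constant. They use half as many rows as Gaussian matrices. Next, we show that for vectors only known to be sparse, every matrix needs asymptotically at least $13/12$ times the volume bound. Knowing sparsity and disjointedness together therefore saves a fixed fraction of the measurements over knowing either one. We also find the order of the minimal number of measurements for all lengths, sparsities, and separations, and its exact value in a family of cases.

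*Key words and phrases:* sparse vectors, disjointed vectors, simultaneously structured models, compressive sensing, noise amplification, sphere-packing bound, elementary symmetric means.

## 1 Introduction and Main Result

This note concerns the reconstruction of a structured vector $\mathbf x\in\mathbb C^N$ from inaccurate measurements $\mathbf{Ax}+\mathbf e\in\mathbb C^m$. A vector is called $s$-sparse when at most $s$ of its entries are nonzero, and $d$-disjointed when any two indices of its support differ by more than $d$. We write $\Sigma_{s,d}$ for the set of vectors with both properties, and we always assume $N\ge s+d(s-1)$, so that $s$ nonzero entries do fit. We seek a matrix $\mathbf A\in\mathbb C^{m\times N}$ that is *noninflating* and a map $\Delta:\mathbb C^m\to\mathbb C^N$ that is *robust*, meaning that

$$\|\mathbf{Ax}\|_2\le c\|\mathbf x\|_2\quad\text{and}\quad\|\mathbf x-\Delta(\mathbf{Ax}+\mathbf e)\|_2\le D\|\mathbf e\|_2\qquad\text{for all }\mathbf x\in\Sigma_{s,d},\ \mathbf e\in\mathbb C^m.\tag{1}$$

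The model was proposed by Hegde, Duarte, and Cevher [8] within the framework of [1]. Foucart, Minner, and Needham [5, Theorem 1] gave

$$s\ln\left(e\frac{N-d(s-1)}{s}\right)\tag{2}$$

as the order of the minimal $m$, with constants depending on $c$ and $D$. They inferred that combining the two structures brings no benefit, in line with results on convex relaxations [11]. Later work accelerated the projection onto the model [10], but we know of no sharpening of the measurement count.

The product $cD$ is invariant under rescaling of $\mathbf A$ and measures the amplification of noise. Let $m(N,s,d;K)$ be the smallest $m$ for which (1) is achievable with $cD\le K$. A $d$-disjointed vector has at most $B:=\lceil N/(d+1)\rceil$ nonzero entries, so the three numbers to be compared are

$$m_{\sf spa\&dis}:=m(N,s,d;K),\qquad m_{\sf spa}:=m(N,s,0;K),\qquad m_{\sf dis}:=m(N,B,d;K).$$

The yardstick, suggested by volume arguments such as those of [4, 5], is

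$$m_{\sf vol}:=\frac{s\ln(N/s)}{2\ln K}.$$

**Theorem 1.**

**(a)** For all $N,s,d$ and all $K\ge3$, with absolute implied constants,
$$m_{\sf spa\&dis}\asymp s+\frac{s\ln(eN/s)}{\ln K}.$$

**(b)** Along any sequence of parameters such that
$$s\to\infty,\qquad K\to\infty,\qquad \ln K=o(\ln(N/s)),\tag{3}$$
one has
$$m_{\sf spa\&dis}=(1+o(1))\,m_{\sf vol}\qquad\text{provided that }\ln d\sim\ln(N/s),\tag{4}$$
whereas
$$\left(\tfrac{13}{12}-o(1)\right)m_{\sf vol}\le m_{\sf spa}\le(2+o(1))\,m_{\sf vol}.\tag{5}$$

**(c)** Fix $s\ge1$, $\Lambda\ge2s$, and $\alpha>0$. If $2s\le N/d\le\Lambda$, $K=N^\alpha$, and $N$ is large enough, then
$$s\left(1+\frac1{2\alpha}\right)\le m_{\sf spa\&dis}\le s\left(2+\left\lfloor\frac1{2\alpha}\right\rfloor\right).$$
In particular, the upper bound is the exact value when the fractional part of $1/(2\alpha)$ exceeds $1-1/s$.

The heart of the theorem is (b). Suppose that $N\ge2sd$ in addition to the hypotheses of (4). Then $B\ge(2-o(1))s$ and $\ln(N/B)\sim\ln d$, so (4) applied with $B$ in place of $s$ gives $m_{\sf dis}\ge(2-o(1))m_{\sf vol}$. Together with (4) and (5), this yields

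$$m_{\sf spa\&dis}\le\left(\tfrac{12}{13}+o(1)\right)\min\{m_{\sf spa},m_{\sf dis}\}.\tag{6}$$

Thus the simultaneity of the two structures does help, although orders of magnitude cannot detect it. All three quantities in (6) are optimized over all matrices and all reconstruction maps. Gaussian matrices miss this gain, since they need $(2-o(1))m_{\sf vol}$ rows whatever $d$ is (Remark 8). To our knowledge, the lower bound in (5) is also the first to exceed the volume constant for uniform sparse recovery with arbitrary matrices as $K\to\infty$.

Part (a) and the upper bound in (5) rely on standard techniques. For fixed $K$, part (a) agrees with (2) when $N\ge2sd$, and it corrects (2) when $N$ is close to $s+d(s-1)$. For instance, (2) equals $2$ if $s=2$ and $d=N-2$, yet the model contains all $N$ coordinate vectors and requires on the order of $\ln N$ measurements. The reason is that the union bound in [5, Theorem 4] runs over disjointed sets of size exactly $s$, while a smaller disjointed set need not be contained in one of them.

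We make no claim about the efficiency of the reconstruction maps. The exact constant in (5) remains open, as does the constant in (4) for smaller $d$.

Section 2 collects three elementary facts. Section 3 constructs the matrices and proves the upper bounds of Theorem 1. Section 4 proves the lower bounds, ending with the constant $13/12$.

## 2 Preliminary Considerations on Robustness and Gaussian Kernels

We start by eliminating the reconstruction map.

**Fact 2.** If $\Delta$ is robust with constant $D$, then $\|\mathbf A(\mathbf x-\mathbf x')\|_2\ge\|\mathbf x-\mathbf x'\|_2/D$ for all $\mathbf x,\mathbf x'\in\Sigma_{s,d}$. Conversely, this inequality implies that some $\Delta$ is robust with constant $2D$.

For the first claim, note that $\Delta(\mathbf{Ax}')=\mathbf x'$ and take $\mathbf e=\mathbf A(\mathbf x'-\mathbf x)$. For the second, let $\Delta(\mathbf y)$ minimize $\|\mathbf y-\mathbf{Az}\|_2$ over $\mathbf z\in\Sigma_{s,d}$, so that $\|\mathbf A(\mathbf x-\Delta(\mathbf{Ax}+\mathbf e))\|_2\le2\|\mathbf e\|_2$.

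Next, we single out a convenient family of supports.

**Fact 3.** For $1\le t\le s$, the set $[\![1:N]\!]$ contains $t$ intervals, called windows, of length $w:=\lfloor(N-d(t-1))/t\rfloor\ge1$ and separated by gaps of $d$ indices. A vector supported on the windows with at most one nonzero entry in each belongs to $\Sigma_{s,d}$. If $t=1+\lfloor(1-\varepsilon)(s-1)\rfloor$ with $\varepsilon\in(0,1)$, then $w\ge\varepsilon N/(2s)$.

The last claim follows from $d(t-1)\le(1-\varepsilon)N$ and from $\lfloor u\rfloor\ge u/2$ for $u\ge1$.

Finally, we identify $\mathbb C^m$ with $\mathbb R^{2m}$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. For $a>0$, let $\boldsymbol\xi_a$ be a centered Gaussian vector with covariance $2a\mathbf I$, so that $\mathbb E\,e^{i\langle\mathbf y,\boldsymbol\xi_a\rangle}=e^{-a\|\mathbf y\|_2^2}$.

**Fact 4.** Let $a\ge b>0$. For any measurable $f\ge0$ and any random vector $\mathbf Y\in\mathbb C^m$,

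$$\mathbb Ef(\boldsymbol\xi_a)\ge(b/a)^m\,\mathbb Ef(\boldsymbol\xi_b),\tag{7}$$

$$\mathbb E\,e^{-b\|\mathbf Y\|_2^2}\le(a/b)^m\sup_{\mathbf y}\mathbb E\,e^{-a\|\mathbf Y-\mathbf y\|_2^2}.\tag{8}$$

Inequality (7) is a pointwise comparison of the two densities. Inequality (8) holds because the density $(b/\pi)^me^{-b\|\cdot\|_2^2}$ is the convolution of $(a/\pi)^me^{-a\|\cdot\|_2^2}$ with a probability measure.

## 3 Sufficient Number of Measurements

This section establishes the upper bounds of Theorem 1. The first ingredient is the usual net argument, tuned for large condition numbers.

**Lemma 5.** Let $\mathcal P$ be a family of at most $e^h$ subsets of $[\![1:n]\!]$, each of size at most $p<m$. There is $\mathbf G\in\mathbb C^{m\times n}$ such that

$$\kappa^{-1}\|\mathbf v\|_2\le\|\mathbf{Gv}\|_2\le\|\mathbf v\|_2\qquad\text{whenever }\mathbf v\text{ is supported on a member of }\mathcal P,\tag{9}$$

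where

$$\ln\kappa=\frac{h+m(10+\ln(1+h/m))}{2(m-p)}\le\frac{5m+h}{m-p}.$$

*Proof.* Let $\mathbf G$ have independent complex Gaussian entries of variance $1/m$. For a unit vector $\mathbf v$, the variable $m\|\mathbf{Gv}\|_2^2$ has the Gamma$(m,1)$ distribution, so

$$\mathbb P(\|\mathbf{Gv}\|_2^2\le u)\le(eu)^m,\qquad\mathbb P(\|\mathbf{Gv}\|_2^2\ge u)\le2^me^{-mu/2}.$$

The unit sphere of $\mathbb C^p$ has a $\delta$-net of size at most $(1+2/\delta)^{2p}$. Put $M^2:=48(1+h/m)$. Using $1/2$-nets, the probability that some column submatrix indexed by $\mathcal P$ has norm above $M$ is at most $e^h50^me^{-mM^2/8}<1/2$. Using $1/\kappa$-nets, the probability that some net point satisfies $\|\mathbf{Gv}\|_2<2M/\kappa$ is at most

$$e^h(3\kappa)^{2p}(4eM^2/\kappa^2)^m\le e^h(36eM^2)^m\kappa^{-2(m-p)}=(1728\,e^{-9})^m<1/2.$$

Outside these two events, $M/\kappa\le\|\mathbf{Gv}\|_2\le M$ for all the relevant unit vectors. It remains to divide $\mathbf G$ by $M$. $\square$

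Applied directly, this lemma pays for the positions of $2s$ nonzero entries, which is twice what the volume bound charges. To avoid this, we cut $[\![1:N]\!]$ into $B$ consecutive blocks of length at most $d+1$, so that a disjointed vector has at most one nonzero entry per block. The columns of $\mathbf A$ belonging to one block will form a small cluster inside a $k$-dimensional subspace. A block then costs $k$ dimensions if both $\mathbf x$ and $\mathbf x'$ meet it, but only one dimension if just one of them does. The two-level structure is reminiscent of tensor product codes [13]. For $s=1$ the problem is one of packing lines, as it is for single-error-correcting analog codes [9].

Fix $k\ge2$ and consider $\mathbf G=[\mathbf G_1|\cdots|\mathbf G_B]$ with $\mathbf G_\ell\in\mathbb C^{m\times k}$. For $S,S'\subseteq[\![1:B]\!]$ of size at most $s$, the *pattern* $P(S,S')$ consists of all columns of $\mathbf G_\ell$ for $\ell\in S\cap S'$ and of the first column of $\mathbf G_\ell$ for $\ell\in S\triangle S'$. There are at most $(eB/s)^{2s}$ patterns. Each has size at most $k|S\cap S'|+2(s-|S\cap S'|)\le ks$.

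**Proposition 6.** If $\mathbf G\in\mathbb C^{m\times kB}$ satisfies (9) for the family of patterns, then (1) is achievable with $m$ measurements and

$$cD\le40\,\kappa^2(d+1)^{1/(2k-2)}.$$

*Proof.* Put $\eta:=(d+1)^{-1/(2k-2)}$ and $\tau:=1/(4\kappa)$. A maximal $\eta$-separated subset of the unit ball of $\mathbb C^{k-1}$ has at least $\eta^{-(2k-2)}=d+1$ points, among which we choose $\mathbf u_1,\dots,\mathbf u_{d+1}$. We define the column of $\mathbf A$ at the $j$th index of block $\ell$ to be

$$\mathbf G_\ell\begin{bmatrix}1\\ \tau\mathbf u_j\end{bmatrix}.$$

Applying (9) to the patterns $P(S,S)$ shows that $\mathbf A$ is noninflating with $c=\sqrt{1+\tau^2}\le5/4$.

Let $\mathbf x,\mathbf x'\in\Sigma_{s,d}$ meet the sets of blocks $S$ and $S'$, respectively, and put $\mathbf z:=\mathbf x-\mathbf x'$. Then $\mathbf{Az}=\mathbf{Gv}$, where the $\ell$th block of $\mathbf v$ is $\mathbf v_\ell:=\sum_jz_{\ell,j}(1,\tau\mathbf u_j)$. Write $\mathbf v=\mathbf v'+\mathbf v''$, where $\mathbf v'$ is the restriction of $\mathbf v$ to $P(S,S')$.

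Each block of $S\triangle S'$ holds a single nonzero entry of $\mathbf z$, so $\|\mathbf v''\|_2\le\tau\|\mathbf v'\|_2$. Moreover, $\mathbf v''$ is supported on $P(S,S)\cup P(S',S')$, so $\|\mathbf{Gv}''\|_2\le2\|\mathbf v''\|_2$. It follows that

$$\|\mathbf{Az}\|_2\ge(\kappa^{-1}-2\tau)\|\mathbf v'\|_2=\frac{\|\mathbf v'\|_2}{2\kappa}.\tag{10}$$

We now compare $\mathbf z$ with $\mathbf v'$ block by block. If block $\ell$ holds a single nonzero entry of $\mathbf z$, this entry is the first coordinate of $\mathbf v'_\ell$. If it holds two entries $\zeta,\zeta'$ at positions $j\ne j'$, then $\ell\in S\cap S'$, and $\mathbf v'_\ell=:(v_0,\mathbf v_1)$ satisfies

$$\zeta(\mathbf u_j-\mathbf u_{j'})=\mathbf v_1/\tau-v_0\mathbf u_{j'}.$$

Hence $|\zeta|\le\sqrt2\|\mathbf v'_\ell\|_2/(\tau\eta)$, and the same bound holds for $|\zeta'|$. Summing squares gives $\|\mathbf z\|_2\le2\|\mathbf v'\|_2/(\tau\eta)$. With (10), we obtain $\|\mathbf{Az}\|_2\ge\eta\|\mathbf z\|_2/(16\kappa^2)$, and Fact 2 provides $D=32\kappa^2/\eta$. $\square$

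*Proof of the upper bounds in Theorem 1.* For (4), fix $\varepsilon>0$ and take

$$k:=1+\left\lceil\frac{(1+\varepsilon)\ln(d+1)}{2\ln K}\right\rceil,\qquad m:=\lceil(1+\varepsilon)ks\rceil\sim(1+\varepsilon)^2m_{\sf vol}.$$

Apply Lemma 5 to the patterns, with $p=ks$ and $h=2s\ln(eB/s)$. The hypothesis $\ln d\sim\ln(N/s)$ implies $\ln(eB/s)=o(\ln d)$, whence

$$\ln\kappa\le\frac{5(1+\varepsilon)}{\varepsilon}+\frac{2\ln(eB/s)}{\varepsilon k}=o(\ln K).$$

Proposition 6 gives $cD\le K^{1/(1+\varepsilon)+o(1)}$, which is eventually at most $K$. We conclude by letting $\varepsilon\to0$.

For (c), take $k:=2+\lfloor1/(2\alpha)\rfloor$ and $m:=ks$. Choose $\mathbf G$ of operator norm one such that any $ks$ columns are linearly independent. Since $B\le\lceil\Lambda\rceil$, finitely many such matrices serve all $N$, so (9) holds with a bounded $\kappa$. Proposition 6 gives $cD=O(N^{1/(2k-2)})=o(N^\alpha)$.

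For (5) and (a), apply Lemma 5 with $n=N$ to all unions of two sets of size $s$, so that $p=2s$ and $h=2s\ln(eN/s)$. By Fact 2, $\mathbf A=\mathbf G$ achieves $cD\le2\kappa$ on $\Sigma_{s,0}$. Under (3), the choice $m=\lceil(2+\varepsilon)m_{\sf vol}\rceil$ gives $\ln\kappa\sim\frac{2}{2+\varepsilon}\ln K$, which proves the upper bound in (5).

If $\ln K\ge22$ and $m\ge\max\{4s,4h/\ln K\}$, then $\ln(2\kappa)\le11+2h/m\le\ln K$, which proves the upper bound in (a). For $3\le K\le e^{22}$, we use a matrix with $O(s\ln(eN/s))$ rows such that $\frac23\|\mathbf z\|_2^2\le\|\mathbf{Az}\|_2^2\le\frac43\|\mathbf z\|_2^2$ for all $2s$-sparse $\mathbf z$, see [6, Theorem 9.2]. It achieves $cD\le2\sqrt2<3$. $\square$

## 4 Necessary Number of Measurements

This section establishes the lower bounds of Theorem 1. Suppose that (1) holds with $cD\le K$. After dividing $\mathbf A$ by $c$, Fact 2 shows that $\mathbf A$ and its columns $\mathbf a_j$ satisfy

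$$\|\mathbf a_j\|_2\le1\ \text{ for all }j,\qquad\|\mathbf A(\mathbf x-\mathbf x')\|_2\ge\frac{\|\mathbf x-\mathbf x'\|_2}{K}\ \text{ for all }\mathbf x,\mathbf x'\in\Sigma_{s,d}.\tag{11}$$

We use nothing else, so noninflation is only needed on $1$-sparse vectors. We begin with a form of the volume bound that keeps the right constant.

**Proposition 7.** Assume (11) with $K\ge1$, and let $t,w$ be as in Fact 3. Then $r:=t\ln(w)/m$ satisfies
$$r-1-\ln(1+2r)\le2\ln K.$$

*Proof.* We may assume $w\ge2$. Let $\mathbf X$ carry a random sign at a uniformly random position of each window, all choices being independent. Let $\mathbf X'$ be an independent copy and put $\mathbf Y:=\mathbf A(\mathbf X-\mathbf X')$. The characteristic function of $\mathbf Y$ is nonnegative, and $\mathbb E\|\mathbf Y\|_2^2\le2t$. With $b:=m/(2t)$ and $a:=b+K^2\ln w$, inequality (7) and Jensen's inequality give

$$\mathbb E\,e^{-a\|\mathbf Y\|_2^2}\ge(b/a)^m\,\mathbb E\,e^{-b\|\mathbf Y\|_2^2}\ge\big(e(1+2K^2r)\big)^{-m}.$$

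On each window, $\mathbf X$ and $\mathbf X'$ agree with probability $1/(2w)$ and are otherwise at squared distance at least $2$. By (11), the left-hand side is therefore at most $(1/(2w)+1/w^2)^t\le w^{-t}$. Taking logarithms yields $r\le1+\ln(1+2K^2r)$, which implies the claim. $\square$

*Proof of the lower bounds in (a), (4), and (c).* Proposition 7 implies $r=O(\ln K)$ for $K\ge3$, and $r\le(2+o(1))\ln K$ as $K\to\infty$. Taking $\varepsilon=1/2$ in Fact 3 gives $t\ge s/2$ and $w\ge\max\{1,N/(4s)\}$. Since also $m\ge s$ by injectivity on a support of size $s$, part (a) follows. Taking $\varepsilon$ arbitrarily small gives $m\ge(1-o(1))m_{\sf vol}$ under (3), which completes (4).

For (c), the upper bound allows us to assume that $m$ is bounded. Take $t=s$ in Fact 3, so that $w\ge N/(4s)$, and consider the $w^s$ supports $S$ with one index per window. Each $\mathbf A_S$ has rank $s$. Select a set $I$ of $s$ rows that maximizes $|\det\mathbf A_{I,S}|$. One set $I$ is selected for at least $2^{-m}w^s$ supports, and we keep only those.

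For a unit vector $\mathbf u\in\mathbb C^I$, let $\mathbf x^S$ be the vector supported on $S$ with $(\mathbf{Ax}^S)_I=\mathbf u$. By Cramer's rule and the maximality of the determinant, every other entry of $\mathbf{Ax}^S$ has modulus at most $\|\mathbf u\|_1\le\sqrt s$.

For $j\in S$, the linear form $\mathbf u\mapsto x_j^S$ takes the value $1$ at $(\mathbf a_j)_I$, so its norm is at least $1$. For $\mathbf u$ uniform on the sphere, it follows that $\mathbb P(|x^S_j|<1/(2s))\le(s-1)/(4s^2)$. Hence, for some $\mathbf u$, at least half of the kept supports satisfy $|x_j^S|\ge1/(2s)$ for all $j\in S$.

By (11), the corresponding vectors $\mathbf{Ax}^S$ are $1/(2sK)$-separated. They lie in a polydisc of radius $\sqrt s$ and complex dimension $m-s$. Comparing volumes gives $N^s\le CK^{2(m-s)}$ with $C$ independent of $N$. For large $N$, this forces $s\le2\alpha(m-s)$. $\square$

**Remark 8.** Under (3), a complex Gaussian matrix with $2\le m\le(2-\delta)m_{\sf vol}$, $\delta>0$ fixed, achieves $cD\le K$ with vanishing probability. To see this, split the $t$ windows into $2t$ halves and start from a column $\mathbf r_1$ of the first half. Obtain $\mathbf r_{i+1}$ by subtracting from $\mathbf r_i$ its projection onto the best-aligned column of half number $i+1$. Given the past, $(\|\mathbf r_{i+1}\|_2/\|\mathbf r_i\|_2)^{2(m-1)}$ is the minimum of at least $\lfloor w/2\rfloor$ independent uniform variables on $[0,1]$, so its mean is at most $2/w$. On the other hand, $\mathbf r_{2t}=\mathbf A(\mathbf x-\mathbf x')$ for some $\mathbf x,\mathbf x'\in\Sigma_{s,d}$ with $\|\mathbf x-\mathbf x'\|_2\ge1$, so $cD\le K$ requires $\|\mathbf r_{2t}\|_2\ge\|\mathbf r_1\|_2/K$. By Markov's inequality, this has probability at most $K^{2m}(2/w)^{2t-1}$, which tends to zero if $\varepsilon$ is small enough in Fact 3.

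It remains to exceed the volume bound when $d=0$. We look for a vector of the form $\mathbf x+\rho\mathbf x'$ with a tiny image, where $\mathbf{Ax}$ is already small and $\rho\mathbf{Ax}'$ cancels it further. Such vectors are counted in the Fourier domain. The use of positivity is in the spirit of Delsarte's method [3], and the comparison of a low-frequency main term with an $L_2$-controlled remainder recalls Roth's approach to Heilbronn's problem, see [2].

The positivity comes from the next lemma. Its first step, inequality (12), is a known argument from [7], see also [12, Section 2]. For $\mathbf y\in[-1,1]^N$, let $\sigma_t$ be the $t$th elementary symmetric polynomial of $\mathbf y$, and put

$$P_t(\mathbf y):=\sigma_t\Big/\binom Nt,\qquad\beta_t:=(10t/N)^{t/2}.$$

**Lemma 9.** If $2\le s\le t\le N$ and $t$ is even, then
$$P_t\ge-\beta_t\qquad\text{and}\qquad|P_s|^{t/s}\le5^{t/2}(P_t+2\beta_t).$$

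*Proof.* Let $\mu:=P_1$. Replacing $\mathbf y$ by $-\mathbf y$ if necessary, we assume $\mu\ge0$. For $2\le j\le N$, Rolle's theorem shows that the $(N-j)$th derivative of $\prod_i(z+y_i)$ is a multiple of $\prod_{i\le j}(z+r_i)$ with real $r_i$. The numbers $r_i$ have the same symmetric means $P_1,\dots,P_j$ as the $y_i$. The average of the $y_i^2$ is $\mu^2+(N-1)(\mu^2-P_2)\le1$, so the average of the $r_i^2$ is $\mu^2+(j-1)(\mu^2-P_2)\le\mu^2+j/N$. The arithmetic–geometric mean inequality gives

$$|P_j|=\prod_i|r_i|\le(\mu^2+j/N)^{j/2}.\tag{12}$$

If $\mu<3\sqrt{t/N}$, then $|P_t|\le\beta_t$ and $|P_s|^{t/s}\le\beta_t$, and both claims follow.

Suppose now that $\mu\ge3\sqrt{t/N}$, so that $\theta:=2t/(N\mu)\le2\mu/9$. We show by induction that $j\sigma_j\ge(N\mu/2)\sigma_{j-1}>0$ for $1\le j\le t$. This is clear for $j=1$. If it holds below $j$, then $0<\sigma_{j-i}\le\theta^{i-1}\sigma_{j-1}$ for $1\le i\le j$. All power sums of $\mathbf y$ have modulus at most $N$, so Newton's identity yields

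$$j\sigma_j\ge N\mu\,\sigma_{j-1}-N\sum_{i=2}^j\sigma_{j-i}\ge N\Big(\mu-\frac\theta{1-\theta}\Big)\sigma_{j-1}\ge\frac{N\mu}2\sigma_{j-1}.$$

Consequently $\sigma_t\ge(N\mu/2)^t/t!$, and so $P_t\ge(\mu/2)^t>0$. By (12), $|P_s|^{t/s}\le(10\mu^2/9)^{t/2}\le5^{t/2}P_t$. $\square$

The following result is the lower bound in (5) and completes the proof of Theorem 1.

**Theorem 10.** Consider a sequence of matrices satisfying (11) with $d=0$, where $s$, $K$, and $N/s$ tend to infinity. Then $m\ge(13/12-o(1))\,m_{\sf vol}$.

*Proof.* Rounding $s$ down to a multiple of $4$ preserves (11) and changes $m_{\sf vol}$ by a factor $1+o(1)$, so we assume $4\mid s$. Put $Q:=(N/s)^s$. If the claim fails, then $K^{2m}\le Q^L$ along a subsequence, for some fixed $L\in(1,13/12)$. Increasing $K$ preserves (11), so we assume that

$$K^{2m}=Q^L.$$

We write $U\lesssim V$ for $U\le Q^{o(1)}V$. The quantities $2^s$, $2^m$, and $(\ln K)^m$ are all $Q^{o(1)}$. Define

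$$\gamma:=\frac1{\ln K},\qquad\rho:=K^{-1/(4L)},\qquad a:=\frac{mK^2\ln^4K}{s},\qquad b:=\frac m{\rho^2s}.$$

Then $\gamma,\rho\to0$, and eventually $b\le a$ and

$$\rho^{2m}=Q^{-1/4},\qquad(b/a)^m\gtrsim Q^{1/4-L},\qquad\exp\Big(-\frac{a\gamma s}{4K^2}\Big)=Q^{-(L/8)\ln^2K}\le Q^{-10}.\tag{13}$$

Let $T_t$ be the set of vectors in $\{0,\pm1\}^N$ with exactly $t$ nonzero entries, and let $\mathbf X_t$ be uniform on $T_t$. For $t\in\{s/2,s,3s/2\}$, we have $|T_t|=Q^{t/s+o(1)}$. Let $\mathbf X,\mathbf X'$ be independent copies of $\mathbf X_s$. They are centered, and $\mathbb E\|\mathbf{AX}\|_2^2\le s$.

*Step 1: a packing estimate.* We claim that

$$\sup_{\mathbf y}\mathbb E\,e^{-a\|\mathbf{AX}_t-\mathbf y\|_2^2}\lesssim Q^{-1}\qquad\text{for }t\in\{s,3s/2\}.\tag{14}$$

Say that $\mathbf x$ is near $\mathbf y$ if $\|\mathbf{Ax}-\mathbf y\|_2^2<\gamma s/(4K^2)$. By (13), the other vectors contribute at most $Q^{-10}$ to the expectation. By (11), two elements of $T_s$ near $\mathbf y$ differ in fewer than $\gamma s$ positions. The number of such elements is thus at most

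$$\sum_{j\le\gamma s}\binom Nj2^j\le\Big(\frac{2eN}{\gamma s}\Big)^{\gamma s}=Q^{o(1)},$$

uniformly in $\mathbf y$. This proves (14) for $t=s$.

An element of $T_{3s/2}$ near $\mathbf y$ can be written as $\mathbf x_1+\mathbf x_2$, with $\mathbf x_1\in T_{s/2}$ and with $\mathbf x_2\in T_s$ near $\mathbf y-\mathbf{Ax}_1$. So there are at most $Q^{1/2+o(1)}$ of them, which proves (14) for $t=3s/2$.

*Step 2: two almost nonnegative functions.* Averaging over the signs gives

$$F_t(\boldsymbol\xi):=\mathbb E\,e^{i\langle\mathbf{AX}_t,\boldsymbol\xi\rangle}=P_t\big(\cos\langle\mathbf a_1,\boldsymbol\xi\rangle,\dots,\cos\langle\mathbf a_N,\boldsymbol\xi\rangle\big).$$

With the weight $\omega(\mathbf x):=e^{-b\|\mathbf{Ax}\|_2^2}\le1$, define the real-valued functions

$$\Phi(\boldsymbol\xi):=\mathbb E\big[\omega(\mathbf X)e^{i\langle\mathbf{AX},\boldsymbol\xi\rangle}\big]=\mathbb EF_s(\boldsymbol\xi+\boldsymbol\xi_b),\qquad\Psi(\boldsymbol\xi):=F_s(\rho\boldsymbol\xi).$$

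Lemma 9 gives $F_s\ge-\beta$, where $\beta:=\beta_s\lesssim Q^{-1/2}$. Hence the negative parts satisfy $\Phi_-\le\beta$ and $\Psi_-\le\beta$. For every $u>0$,

$$\mathbb E(\Phi\Psi)(\boldsymbol\xi_u)=\mathbb E\big[\omega(\mathbf X)\,e^{-u\|\mathbf A(\mathbf X+\rho\mathbf X')\|_2^2}\big].\tag{15}$$

We shall estimate $J:=\mathbb E(\Phi_+\Psi_+)(\boldsymbol\xi_a)$ from both sides in terms of $q:=\mathbb E\,\omega(\mathbf X)=\mathbb EF_s(\boldsymbol\xi_b)\le1$.

*Step 3: the lower estimate.* Apply (7) to $F_s+\beta\ge0$, first with the parameters $b\ge m/s$ and then with $2b\ge b$. Together with Jensen's inequality, this gives

$$q+\beta\ge\rho^{2m}\,\mathbb E\,e^{-(m/s)\|\mathbf{AX}\|_2^2}\ge Q^{-1/4}e^{-m},\qquad\mathbb E\,\omega(\mathbf X)^2+\beta\ge2^{-m}q.$$

Since $\beta\lesssim Q^{-1/2}$, we deduce

$$q\gtrsim Q^{-1/4}\qquad\text{and}\qquad\mathbb E\,\omega(\mathbf X)^2\gtrsim q.\tag{16}$$

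Now take $u=b$ in (15) and apply Jensen's inequality to $\mathbf X'$. As $b\rho^2s=m$, we obtain

$$\mathbb E(\Phi\Psi)(\boldsymbol\xi_b)\ge e^{-m}\,\mathbb E\,\omega(\mathbf X)^2\gtrsim q.$$

Because $\Phi_+\Psi_+\ge\Phi\Psi-\beta^2$ and $\beta^2\lesssim Q^{-1}$, it follows that $\mathbb E(\Phi_+\Psi_+)(\boldsymbol\xi_b)\gtrsim q$. Then (7) and (13) yield

$$J\gtrsim q\,Q^{1/4-L}.\tag{17}$$

*Step 4: the upper estimate.* From here on, $\Phi$ and $\Psi$ are evaluated at $\boldsymbol\xi_a$. We have

$$J\le\mathbb E\,\Phi\Psi+\beta\,\mathbb E|\Phi|+\mathbb E\,\Phi_-|\Psi|.\tag{18}$$

The vector $\mathbf X+\rho\mathbf X'$ is a difference of two $s$-sparse vectors, and its squared norm is at least $(1-\rho)^2s\ge\gamma s$. By (11), (13), and (15), the first term of (18) is at most $Q^{-10}$.

For the second term, (14) gives

$$\mathbb E\,\Phi^2=\mathbb E\big[\omega(\mathbf X)\omega(\mathbf X')e^{-a\|\mathbf{AX}-\mathbf{AX}'\|_2^2}\big]\lesssim q/Q,$$

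so that $\beta\,\mathbb E|\Phi|\lesssim q^{1/2}/Q$. The same estimate shows that $\mathbb E\,\Phi_-^3\le\beta\,\mathbb E\,\Phi^2\lesssim q\,Q^{-3/2}$.

For the third term, we use Lemma 9 with $t=3s/2$, followed by (8) and (14):

$$\mathbb E|\Psi|^{3/2}\lesssim\mathbb E\,e^{-\rho^2a\|\mathbf{AX}_{3s/2}\|_2^2}+\beta_{3s/2}\lesssim\rho^{-2m}Q^{-1}+Q^{-3/4}\lesssim Q^{-3/4}.$$

Hölder's inequality then gives

$$\mathbb E\,\Phi_-|\Psi|\le\big(\mathbb E\,\Phi_-^3\big)^{1/3}\big(\mathbb E|\Psi|^{3/2}\big)^{2/3}\lesssim q^{1/3}/Q.$$

Since $Q^{-1/4}\lesssim q\le1$, the three terms add up to $J\lesssim q^{1/3}/Q$. Comparing with (17) and using (16), we arrive at

$$Q^{5/4-L}\lesssim q^{-2/3}\lesssim Q^{1/6}.$$

Hence $L\ge5/4-1/6=13/12$, a contradiction. $\square$

## References

[1] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde, Model-based compressive sensing. IEEE Transactions on Information Theory, 56(4), 1982–2001, 2010.

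[2] A. Cohen, C. Pohoata, and D. Zakharov, A new upper bound for the Heilbronn triangle problem. arXiv:2305.18253, 2023.

[3] P. Delsarte, An algebraic approach to the association schemes of coding theory. Philips Research Reports Supplements, 10, 1973.

[4] K. Do Ba, P. Indyk, E. Price, and D. Woodruff, Lower bounds for sparse recovery. In: ACM-SIAM Symposium on Discrete Algorithms (SODA), 2010.

[5] S. Foucart, M. Minner, and T. Needham, Sparse disjointed recovery from noninflating measurements. Applied and Computational Harmonic Analysis, 39(3), 558–567, 2015.

[6] S. Foucart and H. Rauhut, A Mathematical Introduction to Compressive Sensing. Birkhäuser, 2013.

[7] P. Gopalan and A. Yehudayoff, Inequalities and tail bounds for elementary symmetric polynomials. Electronic Colloquium on Computational Complexity, TR14-019, 2014.

[8] C. Hegde, M. Duarte, and V. Cevher, Compressive sensing recovery of spike trains using a structured sparsity model. In: Signal Processing with Adaptive Sparse Structured Representations (SPARS), Saint-Malo, 2009.

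[9] Z. Jiang, W. Liu, Z. Huang, and H. Hou, Optimal exponent of the single-error correction threshold with fixed redundancy for analog error-correcting codes. arXiv:2608.08171, 2026.

[10] A. Mądry, S. Mitrović, and L. Schmidt, A fast algorithm for separated sparsity via perturbed Lagrangians. arXiv:1712.08130, 2017.

[11] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, and B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices. IEEE Transactions on Information Theory, 61(5), 2886–2908, 2015.

[12] T. Tao, A Maclaurin type inequality. arXiv:2310.05328, 2023.

[13] J. K. Wolf, On codes derivable from the tensor product of check matrices. IEEE Transactions on Information Theory, 11(2), 281–284, 1965.
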